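# Irrelevant Predictors Can Have Diverging Bayes Factors in Conditional Tensor Factorizations With a Clustered Core

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bayesian conditional tensor factorizations of categorical time series and panel data test a predictor by a Bayes factor for the event that its latent variables occupy more than one class. This paper asks whether the test is consistent when the core tensor is clustered by a Dirichlet or Pitman–Yor process with uniform base measure. The alphabets and the number of predictors are fixed, the true conditional probabilities are positive, and each predictor configuration occurs a positive fraction of the time. The Bayes factor is shown to be always bounded away from zero, and it can diverge under the null hypothesis. For every mixture transition distribution on $C\ge3$ symbols with $m\ge2$ nonsingular lag matrices, the joint Bayes factor of the superfluous lags grows as a positive power of the data length $T$, provided that there are at least $(m-1)/(C-1)$ of them. Suppose further that there is one superfluous lag and that $m=2$ or $C\ge4m^2$. Then, for almost every such chain with equal lag weights, the exact order is $T^\rho$ with $\rho=\frac{C-1}{2}\big[\binom{m+C-1}{m}-m-C+1\big]$. If the clustering is removed, the test is consistent at every positive truth.**

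***Index Terms*—Bayes factor, conditional tensor factorization, lag selection, learning coefficient, mixture transition distribution, Pitman–Yor process, sumset.**

## I. Introduction

Conditional tensor factorization describes a categorical response by assigning each predictor to a latent class and reading the response distribution from a core tensor. Yang and Dunson [1] introduced the model with independent core entries and derived posterior contraction rates. Sarkar and Dunson [2] adapted it to higher order Markov chains. They clustered the core entries by a Dirichlet process and proposed a Bayes factor test that calls a lag important when its latent variables occupy more than one class. Xiong, Fu, and Ray [3] extended the model and the test to panel data with a Pitman–Yor process, and later used them for causal inference [4]. The theory in [1]–[3] concerns estimation of the conditional probabilities. No large-sample analysis of the test seems to be available.

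A predictor with one latent class certainly has no effect. The test relies on the converse, which raises a question: *can the posterior need the latent classes of a predictor that has no effect?* It can, for Raftery's mixture transition distribution (MTD) [5], [6], a standard model of higher order chains. An MTD draws one of $m$ lags at random and makes a first-order transition from it. The latent variable of an irrelevant predictor can perform this draw, after which the core needs only $C$ distinct entries. Without that variable, at least $\binom{m+C-1}{m}$ are needed when the lag matrices are nonsingular. Clustering converts the saving into marginal likelihood.

Other failures of Bayesian selection have different causes. The inconsistency of the number of Pitman–Yor clusters [7] involves partitions of a growing sample, whereas here a bounded number of cells is partitioned. The inconsistency of the Bayesian Markov order estimator [8] involves unbounded order. Closer in spirit, Zwiernik and Smith [9] showed that Bayes factors depend on the class in which the competing models are embedded. The relation used below between marginal likelihoods and prior masses of small balls comes from singular learning theory [10], [11]. That theory has been applied to bound the learning coefficient of a tensor decomposition without ties [12].

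Under the prior and the sampling assumption of Section II, the contributions are as follows.

1) With a clustered core, the Bayes factor has a positive lower bound on all data sets. At almost every null it converges to a constant in $(0,1)$ (Theorem 5).
2) Without clustering, the test is consistent at every positive truth (Theorem 6).
3) With clustering, the Bayes factor of sufficiently many irrelevant lags diverges polynomially at every MTD with $C\ge3$ symbols and $m\ge2$ nonsingular lag matrices (Theorem 14).
4) For one irrelevant predictor and almost every equally weighted MTD, the exact exponent is found for $m=2$, and for every $m$ on large alphabets. For $m=2$, polynomial divergence occurs exactly when that predictor has at most $C(C-1)^2/2$ categories (Theorem 17).

Section II sets up the test, and Section III compares clustered and unclustered cores. Section IV proves divergence and Section V determines its rate. Examples and open problems follow in Sections VI and VII.

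## II. Model and Significance Test

### A. Conditional Tensor Factorization

Write $[k]=\{1,\dots,k\}$. The response takes values in $[C]$, where $C\ge2$. Put $d=C-1$, and let $\Delta$ be the probability simplex in $\mathbb R^C$. The predictors are $z=(z_1,\dots,z_q)$, with $z_j\in[C_j]$ and $C_j\ge2$. The model is

$$P(\cdot|z)=\sum_{s\in[k_1]\times\cdots\times[k_q]}\lambda_s\prod_{j=1}^q\Omega_j(z_j,s_j),\tag{1}$$

where $\lambda_s\in\Delta$ and $\Omega_j$ is a $C_j\times k_j$ stochastic matrix. Equivalently, a latent variable $x_{j,t}$ is drawn from row $z_{j,t}$ of $\Omega_j$ for each $j$, and $y_t$ is drawn from $\lambda_{x_t}$. The indices $s$ are called *cells*.

The *clustered prior* is that of [3], with the uniform base measure chosen there.

1) The $k_j$ are independent, and each value in $[C_j]$ has positive probability.
2) The rows of the $\Omega_j$ are independent symmetric Dirichlet vectors with parameters $\beta_j>0$.
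3) The cells are divided into blocks by a Pitman–Yor partition $\phi$, with parameters $0\le b<1$ and $a>-b$. Cells in a block share one *atom*, and the atoms are independent and uniform on $\Delta$.

Only two properties of $\phi$ are used. Every partition has positive probability, and the restriction of $\phi$ to any set of cells is a Pitman–Yor partition with the same parameters. In the *unclustered prior*, every cell has its own uniform atom.

A *structure* is a pair $(k,\phi)$. There are finitely many structures. For each, the parameter space is a product of simplices on which $P$ is a polynomial.

### B. Bayes Factor

Fix a nonempty set $J$ of predictors. Let $H_0$ state that $x_{j,1}=\cdots=x_{j,T}$ for every $j\in J$, and let $H_1$ be its complement. As in [2] and [3], inference is conditional on $\boldsymbol z=(z_1,\dots,z_T)$, the sequence of predictor vectors, and

$$BF_{10}=\frac{p(H_1|\boldsymbol y,\boldsymbol z)/p(H_1|\boldsymbol z)}{p(H_0|\boldsymbol y,\boldsymbol z)/p(H_0|\boldsymbol z)}.$$

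For $|J|=1$ this is the test of [3], which reports significance when $BF_{10}>3$. A tensor is called *null* if it does not depend on $z_J$.

Write $k_J=\mathbf 1$ if $k_j=1$ for all $j\in J$. Let $\Pi_0$ and $\Pi_1$ be the prior laws of $P$ given $k_J=\mathbf 1$ and $k_J\ne\mathbf 1$, respectively. Put

$$Z_i=\int\prod_{t=1}^TP(y_t|z_t)\,d\Pi_i(P),\qquad \pi=p(k_J\ne\mathbf 1),\qquad \pi_T=p(H_1|\boldsymbol z).$$

A *slice* of the core is obtained by fixing $s_J$. Together with $(\Omega_j)_{j\notin J}$, it defines a null *slice tensor*, whose law given $k_J$ is $\Pi_0$.

*Lemma 1:* For either prior and $T\ge2$, one has $p(\boldsymbol y|H_0,\boldsymbol z)=Z_0$ and

$$BF_{10}-1=\frac{\pi}{\pi_T}\Big(\frac{Z_1}{Z_0}-1\Big).\tag{2}$$

Moreover, $\pi_T\to\pi$ uniformly in the data.

*Proof:* Given $k_J$, the latent variables of $J$ are independent of the slice tensors. On $H_0$ all observations use one slice, so $p(\boldsymbol y|H_0,\boldsymbol z)=Z_0$. Hence

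$$p(\boldsymbol y|\boldsymbol z)=(1-\pi)Z_0+\pi Z_1=(1-\pi_T)Z_0+\pi_TZ_0\,BF_{10},$$

which gives (2). Some category of predictor $j$ occurs at least $T/C_j$ times. Given $k_j\ge2$, all $x_{j,t}$ therefore coincide with probability at most $k_j\,\mathrm E[\Omega_j(1,1)^{T/C_j}]$, which tends to zero. □

### C. Marginal Likelihood Asymptotics

*Assumption 2:* The true tensor $P_0$ has positive entries. For some filtration, $z_t$ is $\mathcal F_{t-1}$-measurable, $y_t$ is $\mathcal F_t$-measurable, and $p(y_t=\cdot\,|\mathcal F_{t-1})=P_0(\cdot|z_t)$. For some $c>0$, the counts $N_T(z)=\#\{t\le T:z_t=z\}$ satisfy $\min_zN_T(z)\ge cT$ with probability tending to one.

The assumption covers independent identically distributed designs with full support and the lags of a chain with positive transition probabilities. It also covers balanced panels of such chains with one unit for each value of the spatial variables.

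Norms are Euclidean. Let $B_\epsilon$ be the closed ball of radius $\epsilon$ about $P_0$, and put $V_i(\epsilon)=\Pi_i(B_\epsilon)$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $\epsilon$ and $T$. The notation $X_T\asymp_p a_T$ means that $X_T/a_T$ and $a_T/X_T$ are both bounded in probability.

The next two lemmas follow the standard approach of [10] and [11]. Proofs are included because the data are dependent and the Dirichlet densities may be unbounded.

*Lemma 3:* For either prior, let $i=1$, or let $i=0$ and $P_0$ be null. There are $\sigma_i>0$ and an integer $\theta_i\ge0$ such that

$$V_i(\epsilon)\asymp\epsilon^{\sigma_i}\log^{\theta_i}(1/\epsilon),\qquad 0<\epsilon\le\tfrac12.$$

In particular, $V_i(l\epsilon)\lesssim l^{\sigma_i}V_i(\epsilon)$ uniformly in $l\ge1$.

*Proof:* Identity matrices and singleton blocks represent $P_0$ in (1), so $V_i>0$.

Hironaka's theorem [11, Th. 2.2 and Cor. 2.3] applies to finitely many nonzero real analytic functions near a point. It gives a proper analytic map onto a neighborhood of the point that is an analytic isomorphism off null sets. In local coordinates, each function and the Jacobian determinant become a monomial times a nonvanishing function.

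For each structure, apply this to $\|P-P_0\|^2$ and the barycentric coordinates of the simplices. Each open orthant of a chart is then mapped inside or outside the parameter space. By compactness, $V_i(\epsilon)$ is bounded above and below, up to constants, by a finite sum of integrals

$$\int_{[0,1]^r}\mathbf 1\{u^\alpha\le c_1\epsilon^2\}\,u^\eta\,du,$$

where only $c_1$ differs between the two bounds. Here $\alpha$ is a vector of nonnegative integers, and every $\eta_l>-1$ because the prior is finite. If $\alpha=0$, the integral vanishes for small $\epsilon$. Otherwise, up to normalization, it is a tail probability of the sum $-\sum_l\alpha_l\log u_l$ of independent exponential variables, and so has the asserted form. □

Put $\mathcal L_T(P)=\prod_tP(y_t|z_t)/P_0(y_t|z_t)$.

*Lemma 4:* Under Assumption 2, the following hold for either prior.

1) For some $c'>0$, $\ \sup_P\mathcal L_T(P)e^{c'T\|P-P_0\|^2}=O_p(1)$.
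2) In the cases of Lemma 3, $\int\mathcal L_T\,d\Pi_i\asymp_pV_i(T^{-1/2})$.
3) If $P_0$ is null and a finite measure $\nu$ satisfies $\nu(B_\epsilon)=o(V_0(\epsilon))$, then $\int\mathcal L_T\,d\nu=o_p(V_0(T^{-1/2}))$.

*Proof:* Let $\hat P$ be the tensor of empirical conditional frequencies. The sum $\sum_{t\le T}\mathbf 1\{z_t=z\}(\mathbf 1\{y_t=y\}-P_0(y|z))$ is a martingale with variance at most $T$. Thus $\|\hat P-P_0\|=O_p(T^{-1/2})$. Moreover,

$$\log\mathcal L_T(P)=\sum_zN_T(z)\big[\mathrm{KL}(\hat P_z\|P_{0,z})-\mathrm{KL}(\hat P_z\|P_z)\big].$$

Bounding the first divergence by the $\chi^2$ divergence and the second by Pinsker's inequality gives part 1. The $\chi^2$ bound also shows that $\log\mathcal L_T=O_p(1)$ uniformly on $B_{T^{-1/2}}$, which gives the lower bound in part 2. By part 1, every finite measure $\nu$ satisfies

$$\int\mathcal L_T\,d\nu\le O_p(1)\sum_{l\ge1}e^{-c'(l-1)^2}\nu(B_{l/\sqrt T}).$$

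The last assertion of Lemma 3 and dominated convergence complete parts 2 and 3. □

Consequently, at every null $P_0$,

$$Z_1/Z_0\asymp_pT^{(\sigma_0-\sigma_1)/2}(\log T)^{\theta_1-\theta_0}.\tag{3}$$

## III. Effect of Clustering on the Test

### A. Clustered Core

*Theorem 5:* Under the clustered prior, the following hold.

1) There is $c_*>0$, depending only on the prior and $J$, such that $BF_{10}\ge c_*$ for every data set with $T\ge2$.
2) Let $S$ be a set of predictors disjoint from $J$. For Lebesgue-almost every $P_0$ that depends only on $z_S$, under Assumption 2, $BF_{10}$ converges in probability to a constant in $(0,1)$.

*Proof:* Let $E$ be the event that the block of a cell does not depend on $s_J$. Condition on $k$, with $k_J\neq\mathbf 1$, and on the partition of the first slice. The conditional probability of $E$ takes finitely many values, which lie in some interval $[c_*,c^*]\subset(0,1)$. On $E$, the tensor $P$ equals the first slice tensor, and the likelihood does not involve the latent variables of $J$. Therefore

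$$p(\boldsymbol y,H_1|\boldsymbol z)\ge p(\boldsymbol y,H_1,E|\boldsymbol z)\ge c_*\pi_TZ_0.$$

Part 1 follows from Lemma 1.

The same argument gives $\Pi_1=f\,\Pi_0+\Pi'$, where $c_*\le f\le c^*$ and $\Pi'$ is the contribution of $E^c$. On $E^c$, two cells $s,s'$ that differ only in $J$ lie in different blocks. Regard them as predictor values, which is possible because $k_j\le C_j$. The polynomial $P(\cdot|s)-P(\cdot|s')$ is nonzero when the atoms are distinct and the first $k_j$ rows of each $\Omega_j$ form an identity matrix. It is therefore nonzero almost surely. Thus $\Pi'$ gives no mass to null tensors and is singular to $\Pi_0$.

By the Lebesgue–Besicovitch differentiation theorem [13, Ch. 1], for $\Pi_0$-almost every $P_0$, the measure $\nu=|\Pi_1-f(P_0)\Pi_0|$ satisfies $\nu(B_\epsilon)=o(V_0(\epsilon))$. Lemma 4 and (2) give $BF_{10}\to f(P_0)$.

It remains to pass from $\Pi_0$ to Lebesgue measure. Take singleton blocks, with $k_j=C_j$ for $j\in S$ and $k_j=1$ otherwise. Given invertible $(\Omega_j)_{j\in S}$, the tensor $P$ is uniform on the image of the set of cores. When these matrices are near the identity, the image contains any prescribed compact set of positive tensors depending only on $z_S$. Hence Lebesgue measure on such tensors is absolutely continuous with respect to $\Pi_0$. □

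### B. Unclustered Core

*Theorem 6:* Under the unclustered prior and Assumption 2, $BF_{10}\to0$ in probability if $P_0$ is null, and $BF_{10}\to\infty$ in probability otherwise.

*Proof:* If $P_0$ is not null, it has positive distance from the support of $\Pi_0$. By Lemmas 3 and 4, $Z_1/Z_0$ then grows exponentially.

Let $P_0$ be null. By (2) and Lemma 4, it suffices to prove that $V_1=o(V_0)$. Condition on $k$, with $k_J\ne\mathbf 1$, and on all $\Omega_j$. Put $\Omega=\bigotimes_{j\notin J}\Omega_j$. The slices $\Lambda_h$ of the core are independent and uniform on a product $\mathcal C$ of simplices. Let $v$ and $v'$ be the rows of $\bigotimes_{j\in J}\Omega_j$ at $z_J=(1,\dots,1)$ and $z_J=(2,\dots,2)$. They differ almost surely.

Choose $h_0$ maximizing $v_h$, and put $U=\sum_hv_h\Lambda_h\in\mathcal C$. Since $v_{h_0}$ is bounded below, the law of $(U,(\Lambda_h)_{h\ne h_0})$ is at most a constant times that of independent uniform elements of $\mathcal C$. Furthermore,

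$$U':=\sum_hv'_h\Lambda_h=\frac{v'_{h_0}}{v_{h_0}}U+\sum_{h\ne h_0}\delta_h\Lambda_h,\qquad \delta_h=v'_h-\frac{v'_{h_0}}{v_{h_0}}v_h.$$

Here $\delta=\max_h|\delta_h|>0$, because $v\ne v'$.

If $P\in B_\epsilon$, both $\Omega U$ and $\Omega U'$ are within $O(\epsilon)$ of $P_0$. Each row of $\Omega$ has an entry that is at least $1/\prod_jC_j$. So a fixed coordinate of $\Omega\Lambda_h$ has a density bounded uniformly in $\Omega$. Under the dominating law and given $U$, the condition on $U'$ thus has probability $O(\min\{1,\epsilon/\delta\})$.

Under that law, after averaging over $\Omega$ and its dimensions, $\Omega U$ has distribution $\Pi_0$ and is independent of $\delta$. By Lemma 3,

$$V_1(\epsilon)\lesssim V_0(\epsilon)\,\mathrm E\min\{1,\epsilon/\delta\}=o(V_0(\epsilon)).\qquad□$$

## IV. Divergence at Mixture Transition Distributions

From now on the prior is clustered. The first $m\ge2$ predictors have $C$ categories each. The others form $J$ and have $n$ categories each, so that $n=C$ when they are lags.

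### A. Additive Structure of the Core

Let $\mathcal M$ be the set of tensors

$$P_0(y|z)=\sum_{i=1}^mw_iQ_i(z_i,y),\tag{4}$$

where $w_i>0$, $\sum_iw_i=1$, and the $Q_i$ are nonsingular stochastic matrices with positive entries. Let $\mathcal M^=$ consist of those that admit such a representation with all $w_i=1/m$. Every tensor in $\mathcal M$ is null.

A function on $[C]^m$ is *additive* if it has the form $\sum_ig_i(s_i)$. Let $\mathcal A$ be the affine space of additive $\mathbb R^C$-valued arrays whose values have coordinate sum one. An array in $\mathcal A$ is *nondegenerate* if $g_i(1),\dots,g_i(C)$ are affinely independent for each $i$. Define

$$D=\dim\mathcal A=d(1+md),\qquad \kappa_m=d\left[\binom{m+d}{d}-C\right].$$

In particular, $\kappa_1=0$ and $\kappa_2=C(C-1)^2/2$.

Perturbing the $Q_i$ shows that $\mathcal M$ and $\mathcal M^=$ are open in $\mathcal A$. It also shows that $\mathcal M^=$ contains every nondegenerate array near the uniform tensor. "Almost every" now refers to Lebesgue measure on $\mathcal A$. Put $\Omega=\Omega_1\otimes\cdots\otimes\Omega_m$.

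*Lemma 7:* Let $K\subset\mathcal M$ be compact. There is a compact set $K'\subset\mathcal A$ of nondegenerate arrays with the following property for all small $\epsilon$. If $F:\prod_{i\le m}[k_i]\to\Delta$, $P_0\in K$, and $\|\Omega F-P_0\|\le\epsilon$, then $k_1=\cdots=k_m=C$, $\Omega$ is invertible, and

$$\Omega^{-1}P_0\in K',\qquad\|F-\Omega^{-1}P_0\|\lesssim\epsilon.$$

*Proof:* Unfold $P_0$ into a matrix with rows indexed by $z_i$. If a combination of the rows with coefficients $\xi$ vanishes, summing over $y$ gives $\sum_c\xi_c=0$. Then $\xi^\top Q_i=0$, and so $\xi=0$. Thus the $C$th singular value of the unfolding is bounded below on $K$.

The corresponding unfolding of $\Omega F$ equals $\Omega_iY$, where $Y$ has entries in $[0,1]$. For small $\epsilon$, it follows that $k_i=C$ and that $\Omega_i$ lies in a fixed compact set of invertible matrices. Since $\Omega_i^{-1}\mathbf 1=\mathbf 1$,

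$$(\Omega^{-1}P_0)(s)=\sum_iw_i(\Omega_i^{-1}Q_i)(s_i,\cdot),\tag{5}$$

which is nondegenerate. These arrays range over a compact set. □

### B. Counting Distinct Core Entries

The next inequality is a variant of Freiman's lemma. For identical summands of dimension $d$, it follows from [14, Th. 1.5]. The proof uses the standard device of counting along parallel lines.

*Lemma 8:* Let $m\ge1$ and $d\ge0$. Let $A_1,\dots,A_m$ be nonempty finite subsets of a real vector space, each of affine dimension at least $d$. If $\Sigma=A_1+\cdots+A_m$ has affine dimension $e$, then

$$|\Sigma|\ge\binom{m+d}{d}+e-d.$$

*Proof:* For $m=1$ or $d=0$, this says that $|\Sigma|\ge e+1$. Otherwise use induction on $m+d$. Take distinct $u,v\in A_m$, put $\Sigma'=A_1+\cdots+A_{m-1}$, and let $\varpi$ be the projection along $v-u$.

On each line parallel to $v-u$ that meets $\Sigma$, mark the first point of $\Sigma$ in that direction. No point $x+v$ with $x\in\Sigma'$ is marked, because $x+u$ precedes it. Hence $|\Sigma|\ge|\Sigma'|+|\varpi\Sigma|$. The sets $\varpi A_i$ have dimension at least $d-1$, and their sum has dimension $e-1$. Therefore

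$$|\Sigma|\ge\binom{m-1+d}{d}+\binom{m+d-1}{d-1}+e-d=\binom{m+d}{d}+e-d.\qquad□$$

For a labeling $\phi:[C]^m\times[p]\to[L]$ and a probability vector $v\in\mathbb R^p$, define

$$(M_vx)(s)=\sum_{h=1}^pv_h\,x_{\phi(s,h)},\qquad x\in\mathbb R^L.$$

Applied coordinatewise to atoms $\lambda_1,\dots,\lambda_L$, this gives a convex combination $M_v\lambda$ of $p$ slices. Let $\mathsf N$ be the orthogonal projection whose kernel is the space of additive functions.

*Lemma 9:* Suppose that $M_v\lambda$ is additive and nondegenerate for some atoms. Put $R=\operatorname{rank}(\mathsf NM_v)$.

1) If $p=1$, then $R\ge\kappa_m/d$.
2) If $p=m-1$ and $C\ge4m^2$, then $R\ge m$.

*Proof:* 1) Discard unused labels. The additive functions that are constant on blocks then form a space of dimension $L-R$. Take a basis $1,f_1,\dots,f_e$, where $e=L-R-1$. The image of the additive map $f=(f_1,\dots,f_e)$ is a sumset of affine dimension $e$ with at most $L$ points. Each summand has dimension at least $d$, because $M_v\lambda$ is an affine function of $f$. Lemma 8 gives $L\ge\binom{m+d}{d}+e-d$, that is, $R\ge\binom{m+d}{d}-C$.

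2) Let $\mu(s)\in\mathbb R^L$ be row $s$ of $M_v$. It is nonnegative and has at most $m-1$ nonzero coordinates. A function is additive exactly when all its mixed second differences in two different arguments vanish. So the mixed second differences of $\mu$ span a space of dimension $R$. Choose a basis from among them. Its supports cover a set $\mathcal B$ of at most $4(m-1)R$ labels, and $\mu_l$ is additive for every $l\notin\mathcal B$.

By nondegeneracy, for each $i$ at least $d$ of the coordinates $\mu_l$ depend on $s_i$. Suppose that $R\le m-1$. Then $d-|\mathcal B|\ge m$, so there are distinct $l_1,\dots,l_m\notin\mathcal B$ such that $\mu_{l_i}$ depends on $s_i$. Choose $s_i$ to maximize the $i$th summand of $\mu_{l_i}$. At the resulting $s$, one has $\mu_{l_i}(s)>\min\mu_{l_i}\ge0$ for all $i$. This gives $m$ nonzero coordinates, a contradiction. □

### C. Prior Mass Near the Truth

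*Lemma 10:* Let $K\subset\mathcal M$ be compact, and condition on $k_J$. Let $\mathcal R_p$ be the distance from $K$ to the set of convex combinations of at most $p$ slice tensors. Then

$$\Pr(\mathcal R_1\le r)\lesssim r^{\kappa_m}.$$

If $C\ge4m^2$, then also $\Pr(\mathcal R_{m-1}\le r)\lesssim r^{dm-m+2}$.

*Proof:* Fix a structure and $p$ slices, with repetitions allowed. By Lemma 7, for small $r$ the event requires that $k_i=C$ for $i\le m$ and that $M_v\lambda$ be within $O(r)$ of $K'$ for some $v$.

Let $\mathcal S$ be the compact set of $v$ for which $M_v\lambda\in K'$ for some atoms. If $\mathcal S$ is empty, so is the event for small $r$. Otherwise let $R_0$ be the rank bound in Lemma 9. The $R_0$th singular value of $\mathsf NM_v$ is bounded below on a neighborhood $\mathcal S'$ of $\mathcal S$. By compactness, only $v\in\mathcal S'$ can occur when $r$ is small.

Cover $\mathcal S'$ by $O(r^{1-p})$ balls of radius $r$ centered in $\mathcal S'$. The event implies that $\|\mathsf NM_v\lambda\|=O(r)$ at one of the centers. This restricts $R_0$ directions for each of the $d$ free coordinates of the atoms. As the atoms are uniform, it has probability $O(r^{dR_0})$. The total is $O(r^{dR_0-p+1})$. □

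*Lemma 11:* Suppose that $\Pi_i(\operatorname{dist}(P,K)\le\epsilon)\lesssim\epsilon^\kappa$ for every compact $K\subset\mathcal M$. Then $V_i(\epsilon)\lesssim\epsilon^{D+\kappa}$ for almost every $P_0\in\mathcal M$.

*Proof:* Fubini's theorem gives

$$\int_KV_i(\epsilon)\,dP_0\lesssim\epsilon^D\,\Pi_i(\operatorname{dist}(P,K)\le\epsilon)\lesssim\epsilon^{D+\kappa}.$$

By Fatou's lemma, $\liminf_{\epsilon\to0}V_i(\epsilon)/\epsilon^{D+\kappa}<\infty$ almost everywhere. By Lemma 3, this ratio is either bounded or tends to infinity. □

*Proposition 12:* For almost every $P_0\in\mathcal M$, $V_0(\epsilon)\lesssim\epsilon^{D+\kappa_m}$. For every $P_0\in\mathcal M$, $\sigma_0>d\binom{m+d}{d}$.

*Proof:* The first claim follows from Lemmas 10 and 11.

For the second, put $L_*=\binom{m+d}{d}$ and fix a structure with $k_J=\mathbf 1$ and $L$ blocks. Apply Lemma 7 with $K=\{P_0\}$. On $B_\epsilon$, every atom is within $O(\epsilon)$ of a prescribed entry of $\Omega^{-1}P_0$. The conditional probability given $\Omega$ is therefore $O(\epsilon^{dL})$, uniformly in $\Omega$. This is $o(\epsilon^{dL_*})$ if $L>L_*$.

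By Lemma 8, every array in $K'$ takes at least $L_*$ values. So if $L<L_*$, compactness makes the event empty for small $\epsilon$.

If $L=L_*$, then $L<C^m$, and two distinct cells $s,s'$ share a block. The event forces $(\Omega^{-1}P_0)(s)-(\Omega^{-1}P_0)(s')=O(\epsilon)$. This difference is a rational function of the $\Omega_i$. Choose $i$ with $s_i\ne s_i'$, and let $e_1$ be the first unit vector. Replacing $\Omega_i$ by $u\Omega_i+(1-u)\mathbf 1e_1^\top$ divides the nonzero $i$th contribution from (5) by $u$. The function is thus nonconstant and almost surely nonzero, so the additional constraint has probability $o(1)$.

Hence $V_0(\epsilon)=o(\epsilon^{dL_*})$. Since $\theta_0\ge0$, Lemma 3 gives $\sigma_0>dL_*$. □

The following construction lets the latent variables of $J$ select one of $g$ groups of active predictors.

*Proposition 13:* Let $P_0\in\mathcal M$, and let $g$ divide $m$. Assume that $g=m$ or $P_0\in\mathcal M^=$.

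1) If $g=1$, then $V_0(\epsilon)\gtrsim\epsilon^{D+\kappa_m}$.
2) If $2\le g\le1+|J|(n-1)$, then $V_1(\epsilon)\gtrsim\epsilon^{D+\kappa_{m/g}+(g-1)(n-1)}$.

*Proof:* Split $[m]$ into groups $G_1,\dots,G_g$ of size $m'=m/g$, and let $h(i)$ be the group of $i$. Choose (4) so that $w_i$ is constant on each group.

Take $k_i=C$ for $i\le m$, and take $k_j\le n$ with $\sum_{j\in J}(k_j-1)=g-1$. Number the pairs $(j,s_j)$ with $j\in J$ and $s_j<k_j$ from $1$ to $g-1$. Let $H(s_J)$ be the number of $(j,s_j)$ for the smallest $j$ with $s_j<k_j$, and let $H(s_J)=g$ if there is no such $j$. If the $s_j$ are independent with positive laws $v^{(j)}$, then $H$ has a positive law $v$. By stick breaking, $(v^{(j)})_{j\in J}\mapsto v$ is a diffeomorphism between the interiors of the corresponding spaces.

Put two cells in the same block when their multisets $\{s_i:i\in G_{H(s_J)}\}$ agree. There are $L=\binom{m'+d}{d}$ blocks, and the parameter space has dimension $Ld+mCd+n(g-1)$.

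Now choose $v$, an invertible positive stochastic $C\times C$ matrix $W$, and row vectors $\tau_1,\dots,\tau_m\in\mathbb R^C$ satisfying

$$\sum_i\tau_i=0,\qquad \tau_i\mathbf 1=v_{h(i)}/m'-w_i.$$

Let the atom of a multiset be the average of the corresponding rows of $W$. For $j\in J$, let every row of $\Omega_j$ equal $v^{(j)}$. For $i\le m$, set

$$\Omega_i=\frac{m'}{v_{h(i)}}\,(w_iQ_i+\mathbf 1\tau_i)\,W^{-1}.$$

These matrices have unit row sums, and (1) becomes

$$P(\cdot|z)=\sum_{h=1}^g\frac{v_h}{m'}\sum_{i\in G_h}(\Omega_iW)(z_i,\cdot)=\sum_{i=1}^m\big(w_iQ_i(z_i,\cdot)+\tau_i\big)=P_0(\cdot|z).$$

At $\tau_i=0$, $v_{h(i)}=m'w_i$, and $W$ sufficiently near the identity, all parameters are interior. The quantities $(W,v,\tau)$ are recovered smoothly from the parameters. Near this point they therefore describe an embedded manifold of dimension $Cd+(g-1)+(m-1)d$ on which $P=P_0$. Its codimension is

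$$Ld+(m-1)d^2+(g-1)(n-1)=D+\kappa_{m'}+(g-1)(n-1).$$

Locally, $P$ is Lipschitz and the prior density is bounded below. The volume of a tube of width proportional to $\epsilon$ around the manifold gives both claims. □

### D. Divergence of the Bayes Factor

*Theorem 14:* Let $C\ge3$, $m\ge2$, $n\le C$, and $|J|(n-1)\ge m-1$. For every $P_0\in\mathcal M$, under Assumption 2, $\log BF_{10}/\log T$ converges in probability to a constant

$$\rho>\frac d2\left[\binom{m+d}{d}-mC\right]\ge0.$$

In particular, the posterior probability of $H_0$ tends to zero, although $P_0$ does not depend on any predictor in $J$. For almost every $P_0\in\mathcal M$,

$$\rho\ge\tfrac12\big[\kappa_m-(m-1)(n-1)\big].$$

*Proof:* Proposition 13 with $g=m$ gives

$$\sigma_1\le D+(m-1)(n-1)\le mCd.$$

Proposition 12 gives $\sigma_0>d\binom{m+d}{d}$ everywhere, and $\sigma_0\ge D+\kappa_m$ almost everywhere.

For $d\ge2$ and $m\ge2$, one has $\binom{m+d}{d}\ge m(d+1)$. Indeed, this holds at $m=2$, and raising $m$ by one adds $\binom{m+d}{d-1}\ge d+1$ to the left side. Thus $\rho=(\sigma_0-\sigma_1)/2$ satisfies the stated bounds, and (2) and (3) complete the proof. □

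*Remark 15:* The irrelevant predictors improve prediction. Supplying them changes the marginal likelihood from $Z_0$ to $(1-\pi)Z_0+\pi Z_1$. In Theorem 14, this lowers the cumulative logarithmic loss of the sequential Bayes predictor by $(\rho+o_p(1))\log T$, even if they are independent noise. Their estimated effect nevertheless vanishes: by Lemmas 3 and 4, the posterior mass outside $B_{T^{-1/3}}$ tends to zero. Testing whether the distance of $P$ from the null tensors exceeds $T^{-1/3}$ is therefore consistent under the clustered prior.

## V. Exact Growth Rates

An upper bound on $BF_{10}$ must exclude all cheaper uses of the irrelevant predictor. These include rows near the boundary of the simplex, where the Dirichlet density may be unbounded. The following estimate holds for every Dirichlet parameter.

*Lemma 16:* Let $u_1,\dots,u_k$ be vectors such that every convex combination of at most $p$ of them has norm at least $r>0$. If $\omega$ is a symmetric Dirichlet vector with parameter $\beta>0$, then

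$$\Pr\Big(\Big\|\sum_h\omega_hu_h\Big\|\le\epsilon\Big)\lesssim(\epsilon/r)^p,$$

with a constant depending only on $k$, $p$, and $\beta$.

*Proof:* Put $\eta=1/(k2^{k+2})$. It may be assumed that $\epsilon\le\eta r/(4k)$. Let $\omega$ belong to the event, and let $\omega_{h_0}$ be its largest coordinate. The first step is to find a set $I$ of $p$ indices, not containing $h_0$, such that

$$\Big\|\sum_{h\in I}\xi_h\omega_hu_h\Big\|\ge\eta r\|\xi\|_\infty\quad\text{for all }\xi\in\mathbb R^I.\tag{6}$$

Suppose there is none, and start from $x=(1,\dots,1)$. While $x$ has at least $p$ positive coordinates other than $h_0$, let $I$ consist of $p$ of them. Take $\xi$ violating (6), normalized so that $\min_h\xi_h=-\|\xi\|_\infty=-1$. Add to $x$ the largest multiple of $\xi$ that keeps $x$ nonnegative. This multiple is at most $\|x\|_\infty$, so the step at most doubles $\|x\|_\infty$, and it annihilates a coordinate.

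After fewer than $k$ steps, $x$ has at most $p$ positive coordinates, $x_{h_0}=1$, and

$$\Big\|\sum_hx_h\omega_hu_h\Big\|\le\epsilon+2^k\eta r<r/k.$$

Since $\sum_hx_h\omega_h\ge1/k$, this contradicts the hypothesis. Thus (6) holds for some $I$.

Write $\omega_h=X_h/\sum_lX_l$ with independent gamma variables. Fix $h_0$ and $I$, and condition on $(X_h)_{h\notin I}$. On the corresponding part of the event, $\|\sum_hX_hu_h\|\le k\epsilon X_{h_0}$. If $X_I$ and $X_I'$ are two possible values, apply (6) with $\xi_h=X'_h/X_h-1$ to obtain

$$\|\xi\|_\infty\le 2k\epsilon/(\eta r)\le\tfrac12.$$

So $(\log X_h)_{h\in I}$ is confined to a cube of side $O(\epsilon/r)$. The logarithm of a gamma variable has a bounded density. Summing over $h_0$ and $I$ proves the lemma. □

*Theorem 17:* Let $|J|=1$ and $m\ge2$. For almost every $P_0\in\mathcal M^=$, one has $V_0(\epsilon)\asymp\epsilon^{D+\kappa_m}$, and the following hold under Assumption 2.

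1) If $m=2$ and $n\le\kappa_2$, or if $m\le n\le C$ and $C\ge4m^2$, then
$$BF_{10}\asymp_pT^{[\kappa_m-(m-1)(n-1)]/2}.$$
2) If $n\ge\kappa_m+2$, then $BF_{10}\asymp_p1$. If $n=\kappa_m+1$, then $\log BF_{10}/\log T\to0$ in probability.
3) If $C=n=2$ and $m\ge4$ is even, then $T^{(m-2)/4}/BF_{10}=O_p(1)$.

*Proof:* Propositions 12 and 13 give the order of $V_0$.

To bound $V_1$, fix a compact $K\subset\mathcal M$. Let $P^{(h)}$ be the slice tensors, and let $P_c$ be the null tensor obtained from $P$ by fixing $z_q=c$. Then $P_c=\sum_h\Omega_q(c,h)P^{(h)}$. If $\operatorname{dist}(P,K)\le\epsilon$, then $P_1$ is within $A\epsilon$ of $K$ and every $P_c$ is within $2A\epsilon$ of $P_1$, for a constant $A$.

Condition on everything except rows $2,\dots,n$ of $\Omega_q$, and suppose that $P_1$ is within $A\epsilon$ of $K$. If $\mathcal R_p\ge2A\epsilon$, the vectors $u_h=P^{(h)}-P_1$ satisfy the hypothesis of Lemma 16 with $r=\mathcal R_p/2$. The remaining rows are independent, so

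$$\Pi_1(\operatorname{dist}(P,K)\le\epsilon)\lesssim\mathrm E\big[\min\{1,\epsilon/\mathcal R_p\}^{p(n-1)}\big].\tag{7}$$

Suppose that $\Pr(\mathcal R_p\le r)\lesssim r^\kappa$. Summation over dyadic values of $\mathcal R_p$ bounds (7) by a constant times $\epsilon^{\min\{\kappa,\,p(n-1)\}}$, with an extra factor $\log(1/\epsilon)$ if the two exponents are equal.

For part 1 with $m=2$, take $p=1$ and $\kappa=\kappa_2>n-1$ from Lemma 10. In the other case of part 1, take $p=m-1$ and

$$\kappa=dm-m+2>d(m-1)\ge(m-1)(n-1).$$

In both cases, Lemma 11 gives $V_1\lesssim\epsilon^{D+(m-1)(n-1)}$ almost everywhere. Proposition 13 with $g=m$ gives the reverse inequality. The resulting exponent of $T$ in (3) is positive, so (2) proves part 1.

For part 2, take $p=1$ and $\kappa=\kappa_m$. If $n-1>\kappa_m$, Lemma 11 gives $V_1\lesssim V_0$, and hence $BF_{10}=O_p(1)$. If $n-1=\kappa_m$, it applies with every rational exponent below $\kappa_m$ and gives $\sigma_1\ge\sigma_0$. Theorem 5 supplies the lower bounds.

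For part 3, note that $\kappa_m=m-1$ when $C=2$. Proposition 13 with $g=2$ gives $V_1\gtrsim\epsilon^{D+m/2}$, while $V_0\asymp\epsilon^{D+m-1}$. Apply Lemma 4 and (2). □

When the irrelevant predictor is a lag, $n=C$, and the exponent in part 1 becomes the one stated in the abstract.

## VI. Examples

Consider the ternary chain

$$P_0(y_t|y_{t-1},y_{t-2})=0.6\,Q(y_{t-1},y_t)+0.4\,Q(y_{t-2},y_t),$$

where $Q$ has diagonal entries $0.8$ and off-diagonal entries $0.1$. Fit the clustered model with three lags. By Theorem 14, the Bayes factor of the third lag exceeds any fixed threshold with probability tending to one. By Theorem 6, it tends to zero if the clustering is removed.

Table I evaluates Theorems 14 and 17 for one irrelevant predictor. Its entries come from the formulas and hold for almost every $P_0\in\mathcal M^=$.

**TABLE I. Growth of the Bayes Factor of an Irrelevant Predictor**

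| $C$ | $m$ | $n$ | $\sigma_0$ | $\sigma_1$ | Order of $BF_{10}$ |
|---|---|---|---|---|---|
| 3 | 2 | 3 | 16 | 12 | $T^{2}$ |
| 3 | 2 | 6 | 16 | 15 | $T^{1/2}$ |
| 3 | 2 | 8 | 16 | 16 | $1$ |
| 4 | 2 | 4 | 39 | 24 | $T^{15/2}$ |
| 4 | 3 | 4 | 78 | $\le36$ | at least $T^{21}$ |
| 2 | 4 | 2 | 8 | $\le7$ | at least $T^{1/2}$ |

These statements concern the exact posterior as $T\to\infty$. The favorable partitions can have very small prior probability, so divergence may set in only for long data records. No claim is made about the output of a finite Gibbs run.

## VII. Conclusion and Future Work

With a clustered core, the number of occupied latent classes does not measure the relevance of a predictor. Under Assumption 2, the Bayes factor settles at a constant below one for generic null tensors. At the mixture transition distributions of Theorem 14, it instead gives unbounded evidence for predictors that have no effect. Removing the clustering, or testing the size of the effect, restores consistency.

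The following problems remain open.

1) The exact exponent for $m\ge3$ on small alphabets, for tensors outside $\mathcal M^=$, and for singular lag matrices.
2) A description of all null tensors at which the Bayes factor diverges.
3) The data length at which divergence sets in, and the time that a Gibbs sampler needs to find the responsible partitions.
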